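# Convergent Representations in Transducers of Arbitrary Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Cifuentes proved that the minimal linear transducers of all interfaces $\varepsilon$-close to a finite-rank interface reduce to a common transducer with error $2\Gamma\varepsilon$. Here $\Gamma$ is a condition number, and $\varepsilon$ must lie below a threshold that depends on the interface. We remove the rank hypothesis, the condition number and the threshold. Errors in the target are measured in the prediction norm instead of the atomic norm, for which we show that no such result holds.

For stochastic processes without actions, we obtain error $O(\varepsilon\log d)$ in rank $d$ and $O(\varepsilon\log(1/\varepsilon))$ in arbitrary rank, with absolute constants. With actions, we obtain $O(\sqrt d\,\varepsilon)$ and $O(1/\log(1/\varepsilon))$. The last bound is optimal for every fixed pair of alphabets with at least two actions, and the factor $\sqrt d$ is optimal among bounds independent of the alphabets.

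## 1 Introduction

Neural networks trained separately on similar data often develop similar internal representations [HCWI24]. One proposed explanation is that they encode a model of the source of their data [SMT+24], and that all models of one source share a minimal core. This can be made precise for *transducers*, which are machines that read actions and emit random outputs. The input-output law of a transducer is its *interface*. Every linear transducer with a given interface maps onto a single minimal one [Sch61, RBB25].

Trained models never have exactly the same interface, so the explanation has to survive perturbations. Cifuentes [Cif26] introduced approximate reductions for this purpose and proved the following result, whose terms are defined in Sections 2 and 3.

> **[Cif26, Theorem 3].** If $\mathcal I$ has finite rank and $d_\infty(\mathcal I,\mathcal J)\le\varepsilon<\overline\varepsilon(\mathcal I)$, then there is a $2\Gamma_{\mathcal I}\varepsilon$-reduction $G^{\rm at}_{\mathcal J}\to G^{\rm at}_{\mathcal I}$.

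Both $\Gamma_{\mathcal I}$ and $\overline\varepsilon(\mathcal I)$ come from inverting a minor of the Hankel matrix. A single rare event can make the bound useless already in rank two, and infinite rank is not covered. Our goal is a bound that holds for every interface.

**Our Contributions.** We keep the metric, the notion of reduction and the transducers $G^{\rm at}_{\mathcal J}$ that are to be reduced. The target is again the minimal transducer of an interface, but it carries the prediction norm. An interface with a single action is called a *process*.

1. For processes of rank $d$, we replace $2\Gamma_{\mathcal I}$ by $12+4\ln d$. The threshold is replaced by $\operatorname{rk}\mathcal J\ge\operatorname{rk}\mathcal I$, which every surjection requires.
2. For all processes, including those of infinite rank, we obtain error $O(\varepsilon\log(1/\varepsilon))$ with an absolute constant. The target is the minimal transducer of $\mathcal I$, modified to restart with probability $\varepsilon$ at each step. This rate is optimal up to the logarithm.
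3. With actions, we replace $2\Gamma_{\mathcal I}$ by $3\sqrt d$. We also show that every $\varepsilon$-ball of interfaces has a common target with error $O(1/\log(1/\varepsilon))$. We prove matching lower bounds, valid for all targets and all contractive norms on them.
4. We show that the form of the original statement has to change. With an atomic target, no bound in terms of rank and $\varepsilon$ tends to zero. With actions and infinite rank, the target cannot always be $G_{\mathcal I}$, whichever contractive norms are used.

Section 2 recalls linear transducers, and Section 3 develops tools for approximate reductions. Section 4 states the main results, and Section 5 discusses their limits. The proofs are in the Appendix.

**Related work.** The closest work is [Cif26]. From it we take the framework and the strategy of projecting onto the Hankel row space and estimating the error row by row. Perturbation bounds in spectral learning also depend on a condition number [HKZ12]. Liu and Moitra [LM24] avoid this dependence in a learning problem by using barycentric spanners, at a cost polynomial in the rank and the horizon. In our setting, such a choice of basis gives a factor of order $d$. Approximate minimization [BPP19] and bisimulation metrics [BGP17] for weighted automata compare behaviours, rather than asking for one small machine onto which a whole neighbourhood maps.

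Several of our tools are classical. The upper bound $\sqrt d$ is a direct application of the Kadec–Snobar theorem [KS71]. Lemma 4 combines trace duality with the passage from determinant bounds to eigenvalue bounds used for weak Hilbert spaces [Pis88]. Its logarithm is related to that of the triangle projection [KP70]. The lower bounds use algebraic fingerprinting [Fre79] and Davie's counterexample to the approximation property [Dav73].

## 2 Linear transducers

Let $\mathcal A$ and $\mathcal O\supseteq\{0,1\}$ be finite sets of actions and outputs. Put $\Sigma=\mathcal A\times\mathcal O$, and write $\varnothing$ for the empty word. An **interface** $\mathcal I$ is given by a function $F_{\mathcal I}:\Sigma^*\to[0,1]$ with
$$F_{\mathcal I}(\varnothing)=1,\qquad \sum_{o}F_{\mathcal I}(w(a,o))=F_{\mathcal I}(w)\quad\text{for all }w,a.$$
The value $F_{\mathcal I}(w)$ is the probability of the outputs in $w$ given its actions. For a process we identify $\Sigma$ with $\mathcal O$.

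**Definition 1.** A **contractive linear transducer** $T=(W,\xi,\mu,\{M_\sigma\})$ consists of a real normed space $W$, a vector $\xi\in W$, a functional $\mu$ on $W$, and operators $M_\sigma$ on $W$ for $\sigma\in\Sigma$. The vector, the functional and the operators have norm at most $1$. We put $M_\varnothing=\mathrm{id}$ and $M_{w\sigma}=M_\sigma M_w$.

For bounded $f:\Sigma^*\to\mathbb R$, let
$$(R_\sigma f)(v)=f(\sigma v),\qquad \lambda f=f(\varnothing),\qquad \|f\|_{\rm pred}=\sup_v|f(v)|.$$
The **rows** of $\mathcal I$ are the functions $h_{\mathcal I}(w):v\mapsto F_{\mathcal I}(wv)$. Their linear span is $V_{\mathcal I}$, and the **rank** $\operatorname{rk}\mathcal I\in\mathbb N\cup\{\infty\}$ is its dimension. The minimal transducer of $\mathcal I$ is $G_{\mathcal I}=(V_{\mathcal I},F_{\mathcal I},\lambda,\{R_\sigma\})$.

**Definition 2.** The **atomic norm** on $V_{\mathcal I}$ is
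$$\|r\|_{\rm at}=\inf\Big\{\sum_{i=1}^k|\alpha_i| : r=\sum_{i=1}^k\alpha_ih_{\mathcal I}(w_i)\Big\}.$$
We write $G_{\mathcal I}^{\rm at}$ and $G_{\mathcal I}^{\rm pred}$ for $G_{\mathcal I}$ with the two norms.

Both transducers are contractive [Cif26, Section 3.2 and Lemma 2]. Every other contractive norm on $V_{\mathcal I}$ lies between these two, since it satisfies $|r(v)|=|\lambda R_vr|\le\|r\|$ and $\|h_{\mathcal I}(w)\|\le1$.

## 3 Approximate homomorphisms and the choice of norms

Interfaces are compared in total variation, uniformly over action sequences:
$$d_\infty(\mathcal I,\mathcal J)=\sup_n\ \max_{\mathbf a\in\mathcal A^n}\ \frac12\sum_{\mathbf o\in\mathcal O^n}|F_{\mathcal I}(\mathbf a,\mathbf o)-F_{\mathcal J}(\mathbf a,\mathbf o)|.$$
In particular, $\|h_{\mathcal I}(w)-h_{\mathcal J}(w)\|_{\rm pred}\le d_\infty(\mathcal I,\mathcal J)$ for every $w$.

**Definition 3.** A **$\delta$-homomorphism** from $(W,\xi,\mu,\{M_\sigma\})$ to $(W',\xi',\mu',\{M'_\sigma\})$ is a bounded linear map $L:W\to W'$ with
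$$\|L\xi-\xi'\|\le\delta,\qquad \|LM_\sigma-M'_\sigma L\|\le\delta\ \ (\sigma\in\Sigma),\qquad \|\mu'L-\mu\|\le\delta.$$
It is a **$\delta$-reduction** if it is surjective.

These reductions are the $\delta$-linear reductions of [Cif26]. Our lower bounds use the following consequence of the definition.

**Lemma 1.** Let $L$ be a $\delta$-homomorphism from $G_{\mathcal J}$, with any contractive norm, to a contractive transducer $(W,\xi,\mu,\{M_\sigma\})$. For all words $w,v$ and all $r\in V_{\mathcal J}$,
$$\|Lh_{\mathcal J}(w)-M_w\xi\|\le(|w|+1)\delta,\qquad |\mu M_vLr-r(v)|\le(|v|+1)\delta\|r\|.$$

To construct a homomorphism, it is enough to send the rows near an approximate orbit of the target.

**Lemma 2.** Let $d_\infty(\mathcal I,\mathcal J)\le\varepsilon\le\eta$, and let $\mathcal K$ be an interface. Suppose that vectors $y_w\in V_{\mathcal K}$ satisfy
$$y_\varnothing=F_{\mathcal K},\quad \lambda y_w=F_{\mathcal I}(w),\quad \|y_w\|_{\rm pred}\le1,\quad \|y_{w\sigma}-R_\sigma y_w\|_{\rm pred}\le t.$$
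Then every linear $L:V_{\mathcal J}\to V_{\mathcal K}$ with $\sup_w\|Lh_{\mathcal J}(w)-y_w\|_{\rm pred}\le\eta$ is a $(2\eta+t)$-homomorphism $G_{\mathcal J}^{\rm at}\to G_{\mathcal K}^{\rm pred}$.

Surjectivity then comes down to comparing dimensions.

**Lemma 3.** Let $L:G_{\mathcal J}^{\rm at}\to G_{\mathcal K}^{\rm pred}$ be a $\delta$-homomorphism with finite-dimensional range, and let $\operatorname{rk}\mathcal J\ge\operatorname{rk}\mathcal K$. For every $\beta>0$ there is a $(\delta+2\beta)$-reduction $L'$ with $\|L'-L\|\le\beta$.

There are four ways to assign the two norms to the source and the target. The next proposition shows that only an atomic source with a predictive target can give a bound that depends on rank and $\varepsilon$ alone and tends to zero.

**Proposition 1.** Let $0<\varepsilon<1$, and let $\mathcal Z$ always output $0$. Let $\mathcal I$ and $\mathcal J$ output $0^\infty$ with probability $1-\varepsilon$, and otherwise $1^\infty$ and $10^\infty$ respectively. These processes have rank at most two and pairwise distance $\varepsilon$. Every $\delta$-homomorphism $G_{\mathcal J}^{\rm at}\to G_{\mathcal I}^{\rm at}$ has $\delta\ge1/3$. Every $\delta$-homomorphism $G_{\mathcal I}^{\rm pred}\to G_{\mathcal Z}^{\rm pred}$ has $\delta\ge1/2$.

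## 4 Approximate reductions between implementations of nearby interfaces

**Definition 4.** Let $B_\varepsilon(\mathcal I)=\{\mathcal J:d_\infty(\mathcal I,\mathcal J)\le\varepsilon\}$. A contractive transducer $T$ is a **common $\delta$-target** of this ball if $G_{\mathcal J}^{\rm at}$ has a $\delta$-reduction to $T$ for every $\mathcal J$ in the ball. It is a **$\delta$-minimum** if, in addition, it implements an interface in the ball.

By surjectivity, a common target is no larger than any of the implementations it represents.

### 4.1 Non-existence of reductions to the centre

The finite-rank hypothesis cannot simply be deleted from [Cif26, Theorem 3]. This remains true with the most favourable norms and without surjectivity.

**Proposition 2.** Let $|\mathcal A|\ge2$. There are $c>0$ and interfaces $\mathcal I,\mathcal J_1,\mathcal J_2,\dots$ with $d_\infty(\mathcal I,\mathcal J_k)\to0$ such that every $\delta$-homomorphism $G_{\mathcal J_k}^{\rm at}\to G_{\mathcal I}^{\rm pred}$ has $\delta\ge c$.

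A theorem for all interfaces must therefore allow targets other than $G_{\mathcal I}$.

### 4.2 Existence of common targets for processes

Let $\mathcal M$ be the space of functions $f:\mathcal O^*\to\mathbb R$ such that $f(v)=\sum_of(vo)$ for all $v$ and
$$\|f\|_1:=\sup_n\sum_{|v|=n}|f(v)|<\infty.$$
These are the signed measures on infinite output sequences. The sums are nondecreasing in $n$, and $\|f\|_{\rm pred}\le\|f\|_1$. For processes,
$$\|h_{\mathcal I}(w)\|_1=F_{\mathcal I}(w),\qquad \|h_{\mathcal I}(w)-h_{\mathcal J}(w)\|_1\le2d_\infty(\mathcal I,\mathcal J).\tag{1}$$

The perturbation is thus small in total variation, while errors are tested only on cylinder sets. Any two cylinders are nested or disjoint, and this lowers the usual projection constant $\sqrt m$ to a logarithm.

**Lemma 4.** For every subspace $E\subseteq\mathcal M$ of finite dimension $m\ge1$, there is a linear projection $P$ of $\mathcal M$ onto $E$ with
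$$\|Pf\|_{\rm pred}\le(2+\ln m)\|f\|_1\qquad(f\in\mathcal M).$$

Only the rows of likely histories need to be preserved. Define
$$\operatorname{rk}_\varepsilon\mathcal I=\dim\operatorname{span}\{h_{\mathcal I}(w):F_{\mathcal I}(w)>\varepsilon\}\le\operatorname{rk}\mathcal I.$$
This number can still be huge or infinite when the process has long, nearly deterministic stretches. We handle these with a small modification of the target.

**Definition 5.** For $0<t<1$, the **restarted process** $\mathcal I_t$ runs $\mathcal I$ and, after each step, independently with probability $t$, begins a fresh copy of $\mathcal I$.

The proof below shows that $G_{\mathcal I_t}$ is linearly isomorphic to $G_{\mathcal I}$ with each transition replaced by $r\mapsto(1-t)R_\sigma r+t\,r(\sigma)F_{\mathcal I}$. The state space, initial vector and readout stay the same.

**Theorem 1.** Let $0<\varepsilon\le1/2$. Let $\mathcal I,\mathcal J$ be processes with $d_\infty(\mathcal I,\mathcal J)\le\varepsilon$ and $\operatorname{rk}\mathcal J\ge\operatorname{rk}\mathcal I$. The ranks may be infinite.

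**(a)** If $m=\operatorname{rk}_\varepsilon\mathcal I$ is finite, there is a $(12+4\ln m)\varepsilon$-reduction $L:G_{\mathcal J}^{\rm at}\to G_{\mathcal I}^{\rm pred}$. It satisfies
$$\sup_w\|Lh_{\mathcal J}(w)-h_{\mathcal I}(w)\|_{\rm pred}\le(6+2\ln m)\varepsilon.\tag{2}$$

**(b)** In all cases, for every $t\in(0,1)$ there is a $\delta$-reduction $G_{\mathcal J}^{\rm at}\to G_{\mathcal I_t}^{\rm pred}$ with
$$\delta=t+\Big(70+24\ln\frac1{t\varepsilon^3}\Big)\varepsilon.$$
For $t=\varepsilon$, this is $(71+96\ln(1/\varepsilon))\varepsilon$.

Choosing a member of least rank in the ball removes the rank condition.

**Corollary 1.** For every process $\mathcal I$ and every $0<\varepsilon\le1/4$, the ball $B_\varepsilon(\mathcal I)$ has a common $(142+192\ln(1/\varepsilon))\varepsilon$-target. If
$$m=\min\big\{\operatorname{rk}\mathcal I,\ \#\{w:F_{\mathcal I}(w)>\varepsilon\}\big\}$$
is finite, the ball has a $(24+8\ln m)\varepsilon$-minimum.

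**Example 1.** Suppose that $F_{\mathcal I}(w)\le C(1+|w|)^{-a}$ for some $a,C>0$. This holds whenever all next-symbol probabilities are bounded away from $1$, whatever the rank. Fewer than $1/\varepsilon$ words of each length have probability above $\varepsilon$, so $m\le\varepsilon^{-1}(C/\varepsilon)^{1/a}$. The ball therefore has an $O(\varepsilon\log(1/\varepsilon))$-minimum, and no restarts are needed.

No general bound can be $o(\varepsilon)$. Indeed, by Lemma 1, a common $\delta$-target satisfies $|\mu M_1\xi-F_{\mathcal J}(1)|\le3\delta$ for every $\mathcal J$ in the ball. The processes $\mathcal Z$ and $\mathcal I$ of Proposition 1 then force $\delta\ge\varepsilon/6$. For the row estimate (2), the logarithm is also necessary.

**Proposition 3.** There is $c>0$ with the following property. For every large odd $N$ and every $0<\varepsilon\le1/(16N^2)$, there are processes with $d_\infty(\mathcal I,\mathcal J)\le\varepsilon$ and $\operatorname{rk}\mathcal I\le\operatorname{rk}\mathcal J\le N+1$ such that every linear $L:V_{\mathcal J}\to V_{\mathcal I}$ satisfies
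$$\sup_w\|Lh_{\mathcal J}(w)-h_{\mathcal I}(w)\|_{\rm pred}\ge c\,\varepsilon\ln N.$$

### 4.3 Existence of common targets for arbitrary interfaces

With several actions, a perturbation can spend its budget $\varepsilon$ separately on each action sequence. Common targets still exist, but the rates are different.

**Theorem 2.** Let $\mathcal I$ be any interface and let $\varepsilon>0$.

**(a)** Suppose $\operatorname{rk}\mathcal I=d<\infty$. For every $\mathcal J\in B_\varepsilon(\mathcal I)$ of rank at least $d$, there is a $3\sqrt d\,\varepsilon$-reduction $G_{\mathcal J}^{\rm at}\to G_{\mathcal I}^{\rm pred}$. The whole ball has a $6\sqrt d\,\varepsilon$-minimum.

**(b)** Whatever the rank of $\mathcal I$, if $\varepsilon\le1/|\Sigma|$, there is a finite-rank interface $\mathcal K$ such that $G_{\mathcal K}^{\rm pred}$ is a common $\delta$-target of $B_\varepsilon(\mathcal I)$ with
$$\delta=\frac{12\ln|\Sigma|}{\ln(1/\varepsilon)}.$$

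Part (a), whose proof also covers countable alphabets, implies [Cif26, Theorem 3] up to the value of its constant. For small $\varepsilon$, every member of the ball has rank at least $d$, because an invertible Hankel minor stays invertible. Moreover, the two norms on the finite-dimensional space $V_{\mathcal I}$ are equivalent.

Both parts are sharp.

**Theorem 3.** There is an absolute constant $d_0$ with the following property. Let $|\mathcal A|\ge2$, $d\ge d_0$ and $0<\varepsilon\le1$, and put $\ell=\lceil\log_{|\mathcal A|}d\rceil$. There is an interface $\mathcal I$ of rank at most $d$ such that every common $\delta$-target of $B_\varepsilon(\mathcal I)$ has
$$\delta\ge\frac1{360\,\ell}\min\big\{1,\ \varepsilon\sqrt{d/\ell}\big\}.$$

If $|\mathcal A|\ge d$, then $\ell=1$, and this matches Theorem 2(a) up to a constant whenever $\sqrt d\,\varepsilon\le1$. With two actions, it matches up to a factor $O(\log^{3/2}d)$. Taking $d=\lceil\varepsilon^{-3}\rceil$ makes the minimum equal to $1$ for small $\varepsilon$. Together with Theorem 2(b), this gives the optimal rate over all interfaces.

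**Corollary 2.** Fix alphabets with $|\mathcal A|\ge2$. As $\varepsilon\to0$,
$$\sup_{\mathcal I}\ \inf\{\delta: B_\varepsilon(\mathcal I)\text{ has a common }\delta\text{-target}\}=\Theta\!\left(\frac1{\log(1/\varepsilon)}\right).$$

## 5 Conclusion

**Summary.** Minimal linear transducers of nearby interfaces always reduce approximately to a common transducer, with no assumption on rank or conditioning. The worst-case error is nearly linear in the perturbation when there is one action. It is of order $1/\log(1/\varepsilon)$ as soon as there are two.

**Limitations.** Our constants refer to the prediction norm on the target, and we do not claim to improve $\Gamma_{\mathcal I}$ for an atomic target. The targets in Theorems 1(b) and 2(b) approximate $\mathcal I$ over bounded horizons but may lie outside the $d_\infty$-ball. Lemma 3 gives surjectivity, as the definition of a reduction requires, but no bound on a right inverse.

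**Future work.** Two questions remain for processes.

- **The logarithm.** Proposition 3 concerns maps that follow every row. Reductions that drift along long histories might achieve $O(\varepsilon)$ with an absolute constant.
- **The restarts.** We do not know whether Theorem 1(b) holds with target $G_{\mathcal I}^{\rm pred}$. The obstruction in Proposition 2 uses two actions.

## A Appendix

### A.1 Quoted results and splicing

We use two results from Banach space theory.

- **Kadec–Snobar** [KS71]. Every $d$-dimensional subspace of a Banach space is the range of a projection of norm at most $\sqrt d$.
- **Davie** ([Dav73]; see [LT77, Theorem 2.d.3]). There is a complex matrix $A=(a_{ij})_{i,j\ge1}$, each of whose rows tends to zero, such that $A^2=0$, $\sum_ia_{ii}\ne0$, and $\sum_i(\max_j|a_{ij}|)^p<\infty$ for every $p>2/3$. This is used only for Proposition 2.

Given an interface $\mathcal K$ and $k\ge0$, the *splice with $\mathcal K$ after step $k$* is the linear map
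$$(C_kf)(v)=\begin{cases}f(v),&|v|\le k,\\ f(v_{\le k})F_{\mathcal K}(v_{>k}),&|v|>k.\end{cases}$$
It sends interfaces to interfaces and does not increase $\|\cdot\|_{\rm pred}$. Directly from the definition,
$$\lambda C_k=\lambda,\qquad C_0f=(\lambda f)F_{\mathcal K},\qquad R_\sigma C_k=C_{k-1}R_\sigma\quad(k\ge1).\tag{3}$$

We also use that a linear map $U$ on $(V_{\mathcal J},\|\cdot\|_{\rm at})$ has norm $\sup_w\|Uh_{\mathcal J}(w)\|$. The conditions of Definition 3 can therefore be checked on rows.

### A.2 Deferred proofs

**Proof of Lemma 1.** Telescoping and contractivity give $\|LR_v-M_vL\|\le|v|\delta$. For the first inequality, apply this with $v=w$ to $F_{\mathcal J}$ and use $\|LF_{\mathcal J}-\xi\|\le\delta$. For the second, write
$$\mu M_vLr-r(v)=\mu(M_vL-LR_v)r+(\mu L-\lambda)R_vr.\qquad\square$$

**Proof of Lemma 2.** Put $x_w=Lh_{\mathcal J}(w)$. In the prediction norm, $\|x_w\|\le1+\eta$, so $L$ is bounded. The three conditions follow from
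$$\|x_\varnothing-F_{\mathcal K}\|\le\eta,\qquad \|x_{w\sigma}-R_\sigma x_w\|\le2\eta+t,\qquad |\lambda x_w-F_{\mathcal J}(w)|\le\eta+\varepsilon.\qquad\square$$

**Proof of Lemma 3.** Let $(y_k)$ be a basis of a complement of the range of $L$ in $V_{\mathcal K}$. It is finite or countable, and its size is at most $\dim\ker L$ by the rank hypothesis. We choose $x_k\in\ker L$ and bounded functionals $\varphi_k$ with $\varphi_j(x_k)=\mathbf 1\{j=k\}$.

If the basis is finite, take linearly independent $x_k$ and apply Hahn–Banach. Otherwise, fix a basis $b_1,b_2,\dots$ of $V_{\mathcal J}$ and proceed by induction. The space $\ker L\cap\bigcap_{j<k}\ker\varphi_j$ is infinite-dimensional. Pick $x_k$ in it and outside $\operatorname{span}(b_1,\dots,b_k,x_1,\dots,x_{k-1})$. Let $\varphi_k$ be a bounded functional that vanishes on this span and has $\varphi_k(x_k)=1$.

In both cases, only finitely many $\varphi_k$ are nonzero on any given vector. Define
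$$L'x=Lx+\sum_k\beta_k\varphi_k(x)y_k,$$
where $\beta_k>0$ and $\sum_k\beta_k\|\varphi_k\|\|y_k\|\le\beta$. Since $L'x_k=\beta_ky_k$, the range of $L'$ contains every $y_k$, and hence also every $Lx$. Thus $L'$ is onto. Each defect in Definition 3 grows by at most $2\beta$. $\square$

**Proof of Proposition 1.** The ranks and distances are immediate. The functional $r\mapsto r(1)/\varepsilon$ has modulus at most $1$ on the rows of $\mathcal I$ and equals $1$ on $h_{\mathcal I}(11)$. Hence $\|h_{\mathcal I}(11)\|_{\rm at}=1$. Since $h_{\mathcal J}(11)=0$, the first inequality of Lemma 1 gives $1\le3\delta$.

Next, $r=h_{\mathcal I}(1)/\varepsilon$ has $\|r\|_{\rm pred}=r(1)=1$, while $R_1$ vanishes on $V_{\mathcal Z}$. The second inequality of Lemma 1 gives $1\le2\delta$. $\square$

**Proof of Proposition 2.** Multiply Davie's matrix by a scalar to make its trace positive, and replace each entry by its real $2\times2$ block. We may thus assume that $A$ is real with positive trace. Choose positive numbers $m_i\ge\max_j|a_{ij}|$ with $\sum_im_i^{3/4}<\infty$. Permute the indices so that $m_i$ is nonincreasing, which gives $m_i=O(i^{-4/3})$. Put
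$$b_{ij}=\frac{a_{ij}}{m_ii^{1/4}}\quad(i,j\ge1),\qquad b_{0j}=b_{i0}=0.$$
Each row of $b$ tends to zero, and $|b_{ij}|\le i^{-1/4}$ for $i\ge1$. Therefore $\sup_{i\ge0,\,j>k}|b_{ij}|\to0$ as $k\to\infty$.

Fix a prefix code $c_0,c_1,\dots\in\mathcal A^*$ with $1\le|c_i|=O(\log(i+2))$. The interface $\mathcal I$ proceeds as follows.

1. It outputs $0$ until the actions have spelled a codeword $c_i$.
2. It outputs $11$, ignoring two actions.
3. It outputs $0$ until the subsequent actions have spelled a codeword $c_j$.
4. At the next step it outputs $1$ with probability $(1+b_{ij})/2$, and otherwise $0$. All later outputs are $0$.

Define $\mathcal J_k$ in the same way, with $b_{ij}$ replaced by $0$ for $j>k$. Then $d_\infty(\mathcal I,\mathcal J_k)\to0$.

Let $w_i$ be the word with actions $c_i$ and zero outputs. Fix an action $a$, and let $v_j^o$ have actions $aac_ja$ and outputs $110^{|c_j|}o$. Put $\varphi_j(r)=r(v_j^1)-r(v_j^0)$. The output pattern $11$ occurs only in phase 2. Hence $\varphi_j(h_{\mathcal I}(w_i))=b_{ij}$, and $\varphi_j$ vanishes on all other rows. Since $A^2=0$,
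$$\sum_{j\ge1}\varphi_j(r)a_{jl}=0\qquad(r\in V_{\mathcal I},\ l\ge1),\tag{4}$$
and the series converges absolutely.

Let $L:G_{\mathcal J_k}^{\rm at}\to G_{\mathcal I}^{\rm pred}$ be a $\delta$-homomorphism, and put $x_i=L(h_{\mathcal J_k}(w_i)-h_{\mathcal J_k}(w_0))$. The argument of $L$ depends linearly on $(b_{i1},\dots,b_{ik})$. Extending $L$ linearly if necessary, we find $r_1,\dots,r_k\in V_{\mathcal I}$ with $x_i=\sum_{l=1}^kb_{il}r_l$ for all $i$. By (4),
$$\sum_{i\ge1}m_ii^{1/4}\varphi_i(x_i)=\sum_{l=1}^k\sum_{i\ge1}\varphi_i(r_l)a_{il}=0.$$
Lemma 1 gives $|\varphi_i(x_i)-b_{ii}|\le2(|c_i|+|c_0|+2)\delta$. Consequently,
$$0<\sum_ia_{ii}\le2\delta\sum_{i\ge1}m_ii^{1/4}(|c_i|+|c_0|+2).$$
The last series converges and does not depend on $k$. $\square$

**Proof of Lemma 4.** Fix $n$. Let $S$ be the matrix with rows indexed by $v\in\mathcal O^{\le n}$, columns indexed by $x\in\mathcal O^n$, and entries $S_{vx}=\mathbf 1\{v\text{ is a prefix of }x\}$.

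*Step 1: every minor of $S$ has modulus at most $1$.* The rows of a square submatrix are indicators of sets, any two of which are nested or disjoint. If two sets coincide, the determinant is zero. Otherwise, in order of decreasing size, subtract from each row the rows of its maximal proper subsets in the family. This preserves the determinant and produces indicators of disjoint sets. The resulting matrix has a zero row or is a permutation matrix.

*Step 2: an eigenvalue bound.* Let $Z$ be a real matrix of the shape of $S^{\mathsf T}$ with $\sum_{x,v}|Z_{xv}|\le1$. Let $\theta_i$ be the eigenvalues of $ZS$, with multiplicity. We claim that any $m$ of them have total modulus at most $2+\ln m$.

Every column of $ZS$ has $\ell_1$-norm at most $1$, so $|\theta_i|\le1$. By Cauchy–Binet,
$$\det(\mathrm{id}+zZS)=\sum_kz^k\sum_{|U|=|U'|=k}\det Z_{U,U'}\det S_{U',U}.$$
When the determinants $\det Z_{U,U'}$ are expanded, each set of $k$ entries of $Z$ contributes at most once. Thus $\sum_{U,U'}|\det Z_{U,U'}|\le1/k!$. Step 1 now gives $|\det(\mathrm{id}+zZS)|\le e^{|z|}$ for all complex $z$. By Jensen's formula,
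$$\sum_i\ln^+(r|\theta_i|)\le r\qquad(r>0).\tag{5}$$
For $0\le x\le1$,
$$x\le\int_1^m\frac{\ln^+(rx)}{r^2}\,dr+\frac{1+\ln^+(mx)}m.$$
This is an equality for $x\ge1/m$ and is trivial otherwise. Summing it over the moduli of $m$ eigenvalues and using (5) gives the bound $\ln m+2$.

*Step 3: duality.* Let $E'\subseteq\mathbb R^{\mathcal O^n}$ have dimension $m$, and fix a projection $P_0$ onto it. The projections onto $E'$ form the affine space $P_0+\mathcal D$, where
$$\mathcal D=\operatorname{span}\{y\varphi^{\mathsf T}:y\in E',\ \varphi\perp E'\}.$$
Choose $P'$ among them to minimize $\|SP'\|_{\max}$, the largest modulus of an entry. By Hahn–Banach, there is $Z$ as in Step 2 with
$$\operatorname{tr}(ZSD)=0\quad(D\in\mathcal D),\qquad \operatorname{tr}(ZSP_0)=\|SP'\|_{\max}.$$
The first condition says that $\varphi^{\mathsf T}ZSy=0$ for all $y\in E'$ and $\varphi\perp E'$. So $ZS$ leaves $E'$ invariant. Therefore $\operatorname{tr}(ZSP_0)=\operatorname{tr}(ZS|_{E'})$ is a sum of $m$ eigenvalues of $ZS$. Step 2 gives $\|SP'\|_{\max}\le2+\ln m$.

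*Step 4: passage to the limit.* Let $\pi_n:\mathcal M\to\mathbb R^{\mathcal O^n}$ be restriction. The kernels of $\pi_n|_E$ decrease to $\{0\}$, so these maps are injective for all $n\ge n_0$, for some $n_0$. Apply Step 3 to $E'=\pi_nE$ and put $P_n=(\pi_n|_E)^{-1}P'\pi_n$. This is a projection onto $E$, and
$$|(P_nf)(v)|\le(2+\ln m)\|f\|_1\qquad(|v|\le n).$$
Since $\max_{|v|\le n_0}|g(v)|$ is a norm on $E$, each sequence $(P_nf)_n$ is bounded in this finite-dimensional space. Its limit along a fixed free ultrafilter defines the required projection. $\square$

**Proof of Theorem 1(a).** Let $P$ be the projection of Lemma 4 onto the span of the rows with $F_{\mathcal I}(w)>\varepsilon$, and put $c=2+\ln m$. For these rows, (1) gives
$$\|Ph_{\mathcal J}(w)-h_{\mathcal I}(w)\|_{\rm pred}=\|P(h_{\mathcal J}(w)-h_{\mathcal I}(w))\|_{\rm pred}\le2c\varepsilon.$$
For the other rows, $\|h_{\mathcal J}(w)\|_1\le2\varepsilon$ and $\|h_{\mathcal I}(w)\|_{\rm pred}\le\varepsilon$, so the left side is at most $(2c+1)\varepsilon$. Apply Lemma 2 to $P|_{V_{\mathcal J}}$ with $y_w=h_{\mathcal I}(w)$, $t=0$ and $\eta=(5+2\ln m)\varepsilon$. Lemma 3 with $\beta=\varepsilon$ then gives both claims. $\square$

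**Proof of Theorem 1(b).** Write $F=F_{\mathcal I}$, $h=h_{\mathcal I}$, $\mathcal K=\mathcal I_t$ and $s=1-t$. Put $n=\lceil t^{-1}\ln(1/\varepsilon)\rceil$, so that $s^n\le\varepsilon$ and $n\le1/(t\varepsilon)$.

*Step 1: restarts.* Let $C_k$ be the splice with $\mathcal K$, and define $\Phi=\sum_{k\ge1}ts^{k-1}C_k$ on $\mathcal M$. Since $\|C_kf\|_1=\sum_{|v|=k}|f(v)|$,
$$\|\Phi f\|_1\le\|f\|_1,\qquad \|\Phi f\|_1\le\sum_{|v|=n}|f(v)|+\varepsilon\|f\|_1.\tag{6}$$
Put $y_w=\Phi h(w)$. Conditioning on the time of the first restart gives $y_\varnothing=F_{\mathcal K}$. By (3),
$$\lambda y_w=F(w),\qquad R_\sigma y_w=s\,y_{w\sigma}+tF(w\sigma)F_{\mathcal K}.\tag{7}$$
Induction on $|w|$ shows that $y_w\in V_{\mathcal K}$. The span of the $y_w$ contains $F_{\mathcal K}$ and is invariant under the shifts. Hence $\Phi V_{\mathcal I}=V_{\mathcal K}$.

The map $\Phi$ is injective: if $v$ is a shortest word with $f(v)\ne0$, then $(\Phi f)(v)$ is a positive multiple of $f(v)$. This gives $\operatorname{rk}\mathcal K=\operatorname{rk}\mathcal I$ and the description following Definition 5.

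The functions $y_w$ and $F(w)F_{\mathcal K}$ take values in $[0,1]$. So (7) gives $\|y_{w\sigma}-R_\sigma y_w\|_{\rm pred}\le t$, and the $y_w$ satisfy the hypotheses of Lemma 2.

*Step 2: few histories have an uncertain future.* Call $w$ *settled* if $F(wv)\ge F(w)-\varepsilon$ for some $v\in\mathcal O^n$. For every $w$,
$$F(w)^2-\sum_{|v|=n}F(wv)^2\ \ge\ F(w)\Big(F(w)-\max_{|v|=n}F(wv)\Big)\ \ge\ 0.$$
For unsettled $w$, the middle expression exceeds $\varepsilon^2$. Put $a_k=\sum_{|w|=k}F(w)^2\le1$. The left side, summed over all $w$, equals $\sum_{k\ge0}(a_k-a_{k+n})\le n$. Thus at most $n/\varepsilon^2\le1/(t\varepsilon^3)$ words are unsettled.

*Step 3: one contraction handles all settled histories.* For each $v\in\mathcal O^n$, choose a normalized row $\nu_v=h(u)/F(u)$, with $F(u)>0$, such that
$$\nu_v(v)\ge\sup_{w:F(w)>0}\frac{F(wv)}{F(w)}-\varepsilon.$$
Define $Qf=\sum_{|v|=n}f(v)\nu_v$. Its range is a finite-dimensional subspace of $V_{\mathcal I}$, and $\|Qf\|_1\le\|f\|_1$. Put
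$$g_w=\Phi(h(w)-Qh(w))\in V_{\mathcal K}.$$

Let $w$ be settled with witness $v$. If $F(w)=0$, then $g_w=0$. Otherwise put $a=F(w)$ and $b=F(wv)\ge a-\varepsilon$. Then
$$(Qh(w))(v)\ge b\,(b/a-\varepsilon)\ge2b-a-\varepsilon\ge a-3\varepsilon.$$
On $\mathcal O^n$, both $h(w)$ and $Qh(w)$ are nonnegative with total mass $a$, and both put mass at least $a-3\varepsilon$ on $v$. Their $\ell_1$-distance there is therefore at most $6\varepsilon$. By (6),
$$\|g_w\|_1\le8\varepsilon\qquad\text{for settled }w.\tag{8}$$

*Step 4: the remaining histories.* Let $P$ be the projection of Lemma 4 onto $\operatorname{span}\{g_w:w\text{ unsettled}\}$, with $P=0$ if this space is zero. By Step 2, $\|Pf\|_{\rm pred}\le c\|f\|_1$, where $c=2+\ln(1/(t\varepsilon^3))$. Define
$$L=\Phi Q+P\Phi(\mathrm{id}-Q):\mathcal M\to V_{\mathcal K}.$$
This map has finite-dimensional range, and $\|Lf\|_{\rm pred}\le(1+2c)\|f\|_1$. Moreover,
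$$Lh(w)-y_w=Pg_w-g_w.$$
The right side vanishes for unsettled $w$. For settled $w$, its prediction norm is at most $8(1+c)\varepsilon$ by (8). Using (1), we obtain for every $w$
$$\|Lh_{\mathcal J}(w)-y_w\|_{\rm pred}\le2(1+2c)\varepsilon+8(1+c)\varepsilon=(10+12c)\varepsilon.$$
Lemma 2, followed by Lemma 3 with $\beta=\varepsilon$, gives a reduction with error $t+(22+24c)\varepsilon$. This is the stated bound. $\square$

**Proof of Corollary 1.** Choose $\mathcal K$ of least rank in $B_\varepsilon(\mathcal I)$. Every $\mathcal J$ in the ball has $d_\infty(\mathcal K,\mathcal J)\le2\varepsilon$ and $\operatorname{rk}\mathcal J\ge\operatorname{rk}\mathcal K$. Theorem 1(b), with radius $2\varepsilon$ and $t=2\varepsilon$, gives the first claim.

If $F_{\mathcal K}(w)>2\varepsilon$, then $F_{\mathcal I}(w)>\varepsilon$. Also $\operatorname{rk}\mathcal K\le\operatorname{rk}\mathcal I$. Hence $\operatorname{rk}_{2\varepsilon}\mathcal K\le m$, and Theorem 1(a) gives the second claim. $\square$

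**Proof of Proposition 3.** Put $q=2^{-1/N}$ and $\omega=e^{2\pi i/N}$. The function $\phi(k)=q^{-k}2^{-\lfloor k/N\rfloor}$ is $N$-periodic with values in $[1,2]$. Its Fourier coefficients are $b_j=1/(N(q^{-1}\omega^{-j}-1))$, and $1/(1+2\pi j)\le|b_j|\le2$ for $0\le j<N$. Write
$$\phi=b_0+\sum_{j=1}^{(N-1)/2}\phi_j,\qquad \phi_j(k)=2\operatorname{Re}(b_j\omega^{jk}).$$
Each $\phi_j$ has mean zero, mean square $2|b_j|^2$ and modulus at most $2|b_j|$. Its positive part therefore has mean at least $|b_j|/2$. So for some $x$, we have $\sum_j\phi_j(x)^+\ge c_1\ln N$, where $c_1>0$ is absolute.

Let $u$ be the sum of the $\phi_j$ with $\phi_j(x)>0$, and let $u'$ be minus the sum of the others. Then $u-u'=\phi-b_0$. The functions $u,u'$ have mean zero and disjoint frequencies, and both are at least $c_1\ln N-1$ at $x$.

A nonincreasing $f:\mathbb Z_{\ge0}\to[0,1]$ with $f(0)=1$ defines a process by $F(0^k)=f(k)$ and $F(0^k1^j)=f(k)-f(k+1)$ for $j\ge1$. Its row at $0^k$ depends linearly on the translate $f(k+\cdot)$. Its other rows are multiples of the law of $1^\infty$. Take
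$$f_{\mathcal I}(k)=q^k\big(1+\varepsilon(u(k)-u(0))\big),\qquad f_{\mathcal J}(k)=q^k\big(1+\varepsilon(u'(k)-u'(0))\big).$$
These functions are positive and nonincreasing, because the terms added to $1$ have modulus at most $4N\varepsilon\le1/(4N)\le(1-q)/2$. Both ranks are at most $N+1$. Since
$$f_{\mathcal I}(k)-f_{\mathcal J}(k)=\varepsilon\big(2^{-\lfloor k/N\rfloor}-q^k\big),$$
the function $F_{\mathcal I}-F_{\mathcal J}$ is $\varepsilon$ times a difference of two processes. Hence $d_\infty(\mathcal I,\mathcal J)\le\varepsilon$.

Let $L:V_{\mathcal J}\to V_{\mathcal I}$ be linear, with row error $\eta$. For $1\le k,l\le N$, put
$$X(k,l)=q^{-k-l}\,(Lh_{\mathcal J}(0^k))(0^l).$$
In the variable $k$, the only frequencies of $X$ are $0$ and those of $u'$. In the variable $l$, they are $0$ and those of $u$. These two sets meet only in $0$, so the average of $X$ over $k+l\equiv y\pmod N$ does not depend on $y$.

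Since $q^{-k-l}\le4$, this average is within $4\eta$ of $1+\varepsilon(u(y)-u(0))$. Comparing $y=x$ with a point where $u\le0$ gives $8\eta\ge\varepsilon(c_1\ln N-1)$. The argument also applies with $\mathcal I$ and $\mathcal J$ exchanged, so we may name them to make $\operatorname{rk}\mathcal I\le\operatorname{rk}\mathcal J$. $\square$

**Proof of Theorem 2.** (a) Let $P$ be a Kadec–Snobar projection of $\ell_\infty(\Sigma^*)$ onto $V_{\mathcal I}$. Then $\|Ph_{\mathcal J}(w)-h_{\mathcal I}(w)\|_{\rm pred}\le\sqrt d\,\varepsilon$ for all $w$. Lemmas 2 and 3 give the reduction. Applying this with radius $2\varepsilon$ to a member of least rank in the ball gives the minimum.

(b) Put $\ell=\ln(1/\varepsilon)/\ln|\Sigma|\ge1$ and $n=\lfloor\ell\rfloor$. Suppose first that the least rank in the ball is at most $3/\varepsilon$. The argument for (a) then gives a minimum with error at most
$$6\sqrt{3\varepsilon}\le6\sqrt3\,2^{-\ell/2}\le12/\ell.$$

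Now suppose that all ranks in the ball exceed $3/\varepsilon$. Let $C_k$ be the splice with the interface that always outputs $0$. Let $U$ be the span of the functions $C_nF$, where $F$ ranges over all interfaces. Its elements are determined by their values on $\Sigma^n$, so $D=\dim U\le|\Sigma|^n$. For $k\le n$, it contains $C_kF=C_nC_kF$. It is invariant under the shifts by (3), since $R_\sigma F$ is a multiple of an interface.

Choose a basis $Y_1,\dots,Y_D$ of $U$ consisting of interfaces. Let $Y$ be the interface that draws $j\in\{1,\dots,D\}$ uniformly, outputs $1^{n+j}0$ regardless of the actions, and then runs $Y_j$. Define
$$\Psi=\frac1n\sum_{k=1}^nC_k,\qquad F_{\mathcal K}=(1-\varepsilon)\Psi F_{\mathcal I}+\varepsilon Y.$$
At a word with outputs $1^{n+j}0$, the row of $\mathcal K$ is $\varepsilon Y_j/D$. Hence $U\subseteq V_{\mathcal K}$.

All rows of $\Psi F_{\mathcal I}$ lie in $U$. So do all rows of $Y$, except possibly those at outputs $1^i$ with $0\le i\le n+D$, which depend only on $i$. Therefore
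$$\operatorname{rk}\mathcal K\le2D+n+1\le3|\Sigma|^n\le3/\varepsilon.$$

For $\mathcal J$ in the ball, $\Psi$ maps $V_{\mathcal J}$ into $U$ with norm at most $1$. By (3),
$$\|\Psi F_{\mathcal J}-F_{\mathcal K}\|_{\rm pred}\le2\varepsilon,\qquad \lambda\Psi=\lambda,\qquad \Psi R_\sigma-R_\sigma\Psi=\frac1n(C_n-C_0)R_\sigma.$$
On a row, the last operator gives $1/n$ times a difference of two functions with values in $[0,1]$. Thus $\Psi$ is a homomorphism $G_{\mathcal J}^{\rm at}\to G_{\mathcal K}^{\rm pred}$ with error at most $\max\{2\varepsilon,1/n\}\le2/\ell$. Since $\operatorname{rk}\mathcal J\ge\operatorname{rk}\mathcal K$, Lemma 3 completes the proof. $\square$

**Proof of Theorem 3.** We take $\mathcal I$ to be a randomized equality test with few states, which forces the target to be small. We take $\mathcal J$ to be an exact test, enlarged by many small perturbations. A homomorphism from $G_{\mathcal J}^{\rm at}$ then yields a matrix whose trace is too large for its rank and norm.

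By Bertrand's postulate, choose a prime $p$ with
$$\tfrac16\sqrt{d/\ell}\le p\le\tfrac13\sqrt{d/\ell}.$$
Since $\ell\le\lceil\log_2d\rceil$, we have $p>12\ell$ when $d_0$ is large enough. Put $n=4\ell$, $N=p^4$ and $\alpha=\min\{1,\varepsilon p/3\}$.

Let $\mathcal Q$ be the set of the $N$ polynomials of degree at most $3$ over $\mathbb F_p$. Identify the actions with the digits in base $|\mathcal A|$. A string $x\in\mathcal A^n$ determines $q_x\in\mathcal Q$: its four blocks of length $\ell$, read as integers modulo $p$, are the coefficients. Every polynomial occurs, since $|\mathcal A|^\ell\ge p$.

*The two interfaces.* For $f\in[0,1]^{\mathcal Q}$, let $F_f$ be the interface that outputs $1$ at step $n$ with probability $f(q_y)$, where $y$ consists of the first $n$ actions. All its other outputs are $0$. Then $F_f=F_0+g_f$, where $g_f$ is linear in $f$. Extend $g_f$ linearly to all $f\in\mathbb R^{\mathcal Q}$. Write $e_q$ for the indicator of $q$.

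Both $\mathcal I$ and $\mathcal J$ begin by reading a preamble, during which they output $0$.

- If the first action is $0$, they next read $x\in\mathcal A^n$. Then $\mathcal J$ runs $F_{\alpha e_{q_x}}$, while $\mathcal I$ runs $F_f$ with $f(q)=\alpha\Pr_z[q(z)=q_x(z)]$, for $z$ uniform in $\mathbb F_p$.
- Otherwise they read $N$ further actions, whose pattern of zero and nonzero digits gives $u\in\{0,1\}^{\mathcal Q}$. Then $\mathcal J$ runs $F_{\varepsilon u}$, while $\mathcal I$ runs $F_0$.

Distinct polynomials in $\mathcal Q$ agree in at most three points. Hence $d_\infty(\mathcal I,\mathcal J)\le\max\{3\alpha/p,\varepsilon\}=\varepsilon$.

A stochastic machine can implement $\mathcal I$ by drawing $z$ and storing $z$, its position in $xy$, and the partial sum of $q_x(z)-q_y(z)$. With an initial state and a sink, it has at most $2np^2+2$ states. Each row of $\mathcal I$ is a linear combination of the interfaces generated from these states, so
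$$\operatorname{rk}\mathcal I\le9\ell p^2\le d.$$

*The trace argument.* Let $T=(W,\xi,\mu,\{M_\sigma\})$ be a common $\delta$-target. The reduction from $G_{\mathcal I}^{\rm at}$ gives $\dim W\le9\ell p^2$. Let $L$ be the reduction from $G_{\mathcal J}^{\rm at}$.

The functions $F_0$, $F_{\alpha e_q}$ and $F_{\varepsilon u}$ are all rows of $\mathcal J$. Every sign vector is a difference of two $0/1$ vectors, and the unit cube is the convex hull of the sign vectors. Therefore, in $V_{\mathcal J}$,
$$\|g_{e_q}\|_{\rm at}\le\frac2\alpha,\qquad \|g_f\|_{\rm at}\le\frac2\varepsilon\|f\|_\infty.\tag{9}$$
For each $q\in\mathcal Q$, fix a word $v_q$ whose actions encode $q$ and whose outputs are $0^{n-1}1$. Then $g_f(v_q)=f(q)$. Define an operator $P$ on $\mathbb R^{\mathcal Q}$ by
$$(Pf)(q)=\mu M_{v_q}Lg_f.$$
It factors through $W$, so its rank is at most $9\ell p^2$. By Lemma 1,
$$|(Pf)(q)-f(q)|\le(n+1)\delta\|g_f\|_{\rm at}.$$

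Suppose that $\delta\le\alpha/(4(n+1))$. By (9), every diagonal entry of $P$ is at least $1/2$, and
$$\|P\|_{\infty\to\infty}\le1+\frac{\alpha}{2\varepsilon}\le1+\frac p6\le\frac{2p}3.$$
The trace of an operator is at most its rank times its norm. Hence
$$\frac{p^4}2\le\operatorname{tr}P\le6\ell p^3,$$
which contradicts $p>12\ell$. We conclude that
$$\delta>\frac{\alpha}{4(n+1)}\ge\frac\alpha{20\ell}\ge\frac1{360\,\ell}\min\big\{1,\varepsilon\sqrt{d/\ell}\big\}.\qquad\square$$

## References

[BGP17] B. Balle, P. Gourdeau, P. Panangaden. Bisimulation metrics for weighted automata. arXiv:1702.08017, 2017.

[BPP19] B. Balle, P. Panangaden, D. Precup. Singular value automata and approximate minimization. *Math. Structures Comput. Sci.* 29, 2019. arXiv:1711.05994.

[Cif26] S. Cifuentes. Approximate homomorphisms and convergent representations in transducers. arXiv:2608.20428, 2026.

[Dav73] A. M. Davie. The approximation problem for Banach spaces. *Bull. London Math. Soc.* 5, 1973.

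[Fre79] R. Freivalds. Fast probabilistic algorithms. *MFCS*, 1979.

[HCWI24] M. Huh, B. Cheung, T. Wang, P. Isola. The Platonic representation hypothesis. *ICML*, 2024.

[HKZ12] D. Hsu, S. M. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. *J. Comput. System Sci.* 78, 2012.

[KP70] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.* 34, 1970.

[KS71] M. I. Kadec, M. G. Snobar. Certain functionals on the Minkowski compactum. *Mat. Zametki* 10, 1971.

[LM24] A. Liu, A. Moitra. Model stealing for any low-rank language model. arXiv:2411.07536, 2024.

[LT77] J. Lindenstrauss, L. Tzafriri. *Classical Banach Spaces I*. Springer, 1977.

[Pis88] G. Pisier. Weak Hilbert spaces. *Proc. London Math. Soc.* 56, 1988.

[RBB25] F. Rosas, A. Boyd, M. Baltieri. AI in a vat: fundamental limits of efficient world modelling for agent sandboxing and interpretability. 2025.

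[Sch61] M. P. Schützenberger. On the definition of a family of automata. *Information and Control* 4, 1961.

[SMT+24] A. Shai, S. Marzen, L. Teixeira, A. Gietelink Oldenziel, P. Riechers. Transformers represent belief state geometry in their residual stream. *NeurIPS*, 2024.
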